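# Policy Iteration Has the Optimal Order of Convergence for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the highest order of convergence that a given budget of linear matrix equations allows for the discrete-time linear quadratic regulator. We consider all dimension-independent methods that are built from matrix arithmetic and linear solves and are well defined at the solution of every problem. With $k$ Lyapunov equations, whatever their coefficients, the order is at most $2^k$. Standard policy iteration is therefore optimal, and no midpoint or other higher-order variant in this class improves on it. The bound remains $2^k$ when each of $k$ rounds may compute the value matrices and state covariances of any number of policies. If a round may contain arbitrary linear matrix equations, the optimal order is exactly $(3^k+1)/2$. This order is attained by a two-sided policy iteration, which solves a Lyapunov equation and its adjoint in parallel and converges monotonically from every stabilizing gain.

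## 1 Introduction

Policy iteration (PI) is a basic algorithm of optimal control and reinforcement learning. For the linear quadratic regulator (LQR) it coincides with Newton's method for the Riccati equation, costs one Lyapunov equation per step, and converges quadratically (Kleinman, 1968; Hewer, 1971). More recent work treats its relation to policy gradient methods (Fazel et al., 2018; Bu et al., 2019), its implementation from data (Krauth et al., 2019), its robustness (Pang and Jiang, 2020), and its extension to infinite dimensions (Reis, 2026).

Several variants of Newton's method have been applied to Riccati equations in search of faster convergence (Guo and Laub, 2000; Hernández-Verón and Romero, 2018). Gravell, Shames and Summers (2020) showed that the midpoint Newton method can be carried out by evaluating policies with modified costs. This gives a cubically convergent PI that also has a model-free form. They observed that its second evaluation per step largely cancels the gain in practice. Indeed, two evaluations give order three in midpoint PI and order four in standard PI. This raises the question of whether *any* use of the same evaluations can beat standard PI.

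For scalar equations, Kung and Traub (1974) asked for the best order obtainable from a given number of function evaluations. Their information model does not apply here, because the Riccati operator is known in closed form and the expense lies in the linear solves. The work closest to our impossibility results comes from formal languages. Over semirings, the $k$th Newton iterate sums the derivation trees of bounded Strahler number (Esparza et al., 2007; Luttenberger and Schlund, 2011), and the language of balanced brackets has no grammar with such a bound (Salomaa, 1969). We borrow this picture of trees. Those results do not allow subtraction, however, and counting derivation trees would predict the bound $2^k$ even in a setting where we show it to be false. We control cancellation by an iterated residue, a tool from the theory of hyperplane arrangements (Szenes, 1998; Brion and Vergne, 1999).

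The closest algorithmic work is the two-sided Grassmann–Rayleigh quotient iteration of Absil and Van Dooren (2010). It refines left and right invariant subspaces together, using two Sylvester equations per step, and is locally cubically convergent. Our algorithm applies the same two-sided principle in a form that preserves the matrix inequalities of LQR.

The contributions of this paper are:

1. We prove that $k$ Lyapunov equations give order at most $2^k$, which is the order of standard PI (Theorem 2(a)).
2. We prove that parallel policy evaluations, modified costs and state covariances do not raise this bound. We also find the exact optimal order when policies are reused or updated with a delay (Theorem 2(b)).
3. We prove that $k$ rounds of arbitrary linear matrix equations give order at most $(3^k+1)/2$ (Theorem 2(c)). All three bounds persist under bounded adaptive step sizes (Corollary 7).
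4. We give an algorithm that attains the last bound and converges from every stabilizing gain (Algorithm 1 and Theorem 10).

## 2 Preliminaries

| Symbol | Meaning |
|---|---|
| $\rho(M)$, $\lVert M\rVert$ | Spectral radius and spectral norm; $M$ is Schur if $\rho(M)<1$ |
| $M\succeq N$ | $M-N$ is symmetric positive semidefinite |
| $\mathtt{DLYAP}(F,S)$ | Solution $X$ of $X=F^\top XF+S$ |
| $\psi_G(X)$ | $X(I-GX)^{-1}$, for symmetric $G$ and $X$ |

A *problem* of size $(n,m)$ is a triple $(A,B,Q)$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $(A,B)$ stabilizable and $Q\succ0$. The dynamics are $x^+=Ax+Bu$, and $Q$ is the matrix of the stage cost in $(x,u)$. Following Gravell et al. (2020), we write

$$\mathcal H(P)=Q+[A\ \ B]^\top P\,[A\ \ B],\qquad \mathcal K(P)=-\mathcal H_{uu}(P)^{-1}\mathcal H_{ux}(P),$$

$$\mathcal R(P)=-P+\mathcal H_{xx}(P)+\mathcal H_{xu}(P)\mathcal K(P).$$

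We use the following standard facts (Lancaster and Rodman, 1995). The equation $\mathcal R(P)=0$ has a unique positive semidefinite solution $P^*$. The optimal gain is $K^*=\mathcal K(P^*)$, and $F^*=A+BK^*$ is Schur. The value matrix $P$ of any stabilizing gain satisfies $P\succeq P^*$ and $\mathcal R(P)\preceq0$. Finally,

$$\mathcal R(P^*+\Delta)=-\Delta+F^{*\top}\Delta F^*+O(\|\Delta\|^2).\tag{1}$$

By (1) and the implicit function theorem, $P^*$ is real analytic in $(A,B,Q)$. The problems of a given size form an open set. This set is connected, because shrinking $A$ to $0$ preserves stabilizability.

### 2.1 Identities

Multiplying out gives the rational identities

$$\psi_G(\psi_H(X))=\psi_{G+H}(X),\qquad \psi_G(F^\top XF)=F^\top\psi_{FGF^\top}(X)F,\tag{2}$$

$$\psi_G(N+X)=\psi_G(N)+(I-NG)^{-1}\,\psi_{\psi_N(G)}(X)\,(I-GN)^{-1}.\tag{3}$$

For $G\succeq0$, the map $\psi_G$ is an order isomorphism from $\{X\succeq0:\rho(GX)<1\}$ onto the positive semidefinite cone, with inverse $\psi_{-G}$. This follows from $\psi_G(X)=(X^{-1}-G)^{-1}$ when $X\succ0$, and by continuity otherwise.

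## 3 Generic Newton-type methods

**Definition 1.** A *$k$-round method* is a finite list of instructions that is the same for all $n$ and $m$. Its inputs are $A$, $B$, the blocks of $Q$, the identities $I_n,I_m$, and a symmetric initial guess $P_0$. Its output is a gain $\hat K$. There are two kinds of instruction.

* *Arithmetic* forms a real linear combination, product, transpose or inverse, or assembles or extracts blocks with sides $n$ or $m$. It is free of charge.
* A *solve* returns the solution of a linear matrix equation, possibly of block size,
$$\textstyle\sum_l U_lXV_l=S.\tag{4}$$
Each solve belongs to a round $r\in\{1,\dots,k\}$. Its data $U_l,V_l,S$ are previously computed matrices that depend on no solve of round $r$ or later.

We require that, for every problem, all inverses exist and all the linear maps in (4) are invertible when $P_0=P^*$.

A *Stein solve* is a solve $X=UXV+S$ with $n\times n$ matrices, so it includes every $\mathtt{DLYAP}(F,S)$ of that size. A *policy evaluation* is one of the Stein solves

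$$\mathtt{DLYAP}(A+BK,\,S)\quad\text{(value)},\qquad \mathtt{DLYAP}((A+BK)^\top,\,S)\quad\text{(covariance)},$$

where $K$ and $S$ are any computed matrices.

A step of PI or of policy gradient is one round of policy evaluations, and a step of midpoint PI is two. The Chebyshev, Halley and chord methods also fit the definition. A method may reuse all earlier results, so any finite number of steps of such an iteration with memory is covered.

The *order* of a method on a problem is the supremum of the $p$ for which

$$\|\hat K-K^*\|=O(\|P_0-P^*\|^p)\quad\text{as }P_0\to P^*.$$

Since $\hat K$ is analytic near $P^*$, the order is at most an integer $d$ exactly when the Taylor polynomial of degree $d$ of $\hat K-K^*$ is nonzero. Upper bounds on this order also apply to methods that start from a gain or return a value matrix: prepend or append the map $\mathcal K$.

## 4 Optimality of policy iteration

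**Theorem 2.** *Consider a $k$-round method, and define $\omega$ by one of the following cases.*

*(a) If each round consists of one Stein solve, let $\omega=2^k$.*

*(b) If each round consists of any number of policy evaluations, let $\omega=2^k$. More precisely, if the gains evaluated in round $r$ depend only on rounds up to $\sigma(r)$, where $0\le\sigma(r)<r$, let $\omega=\omega_k$ with*
$$\omega_0=1,\qquad \omega_r=\omega_{r-1}+\omega_{\sigma(r)}.$$

*(c) With no restriction on the solves, let $\omega=(3^k+1)/2$.*

*Then there is an $n_0$ such that, for all $n,m\ge n_0$, the method has order at most $\omega$ on almost every problem of size $(n,m)$. In each case some method has order at least $\omega$ on every problem.*

For example, suppose that $N$ policies are deployed in succession and the $j$th is evaluated for $s_j$ rounds. By (b), the optimal order is $\prod_j(1+s_j)$.

We prove the bounds in Sections 4.1–4.4, and their attainment in Proposition 8 and Theorem 10. The Taylor coefficients of $K^*$ have poles, as functions of the closed-loop eigenvalues, that are arranged along binary trees. A solve can add poles only along a chain of nested intervals. We construct a residue that is nonzero for $K^*$ and vanishes on everything that $k$ rounds can produce.

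In cases (a) and (c) we set $\sigma(r)=r-1$.

### 4.1 Reduction to formal series

Take $m=n$, small matrices $A,B$ and $E=E^\top$, and

$$P_0=I,\qquad Q=\begin{bmatrix}I+E&0\\0&I\end{bmatrix}-[A\ \ B]^\top[A\ \ B].\tag{5}$$

Then $\mathcal H(P_0)=\operatorname{diag}(I+E,I)$. With $X=P^*-I$ and $Z=X(I+BB^\top X)^{-1}$, the Riccati equation reads $X=E+A^\top ZA$, and $K^*=-B^\top ZA$.

Replace $A,A^\top,B,B^\top,E$ by noncommuting letters $a,\bar a,b,\bar b,e$. The Taylor series of $K^*$ becomes the formal series $\kappa^*$ defined by

$$X=e+\bar aZa,\qquad Z=\sum_{q\ge1}(-1)^{q-1}X(b\bar bX)^{q-1},\qquad \kappa^*=-\bar bZa.\tag{6}$$

The method can also be run on formal series with the inputs (5). Transposition reverses words and exchanges $a\leftrightarrow\bar a$ and $b\leftrightarrow\bar b$. The constant terms form the run on the scalar problem $(0,0,I)$ with $P_0=P^*=1$. By Definition 1, every inverse and every solve is therefore determined uniquely, degree by degree. Call the output $\hat\kappa$. Substituting matrices of any size into $\hat\kappa$ gives the Taylor series of $\hat K$ at $(A,B,E)=0$.

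**Lemma 3.** *Suppose that some word with exactly $d$ letters $e$ has a nonzero coefficient in $\hat\kappa-\kappa^*$. Then, for all large $n$ and $m$, the order is at most $d$ on almost every problem of size $(n,m)$.*

*Proof.* Let the word be $w_1\cdots w_L$. Index matrices by $0,\dots,L$. For each $s$, put a $1$ at position $(s-1,s)$ of the matrix represented by $w_s$. Add the entries forced by transposition and by $E=E^\top$, and set all other entries to zero. A walk from $0$ to $L$ in $L$ steps must always move forward. Hence a word of length $L$ has $(0,L)$ entry $1$ if it equals $w$, and $0$ otherwise.

Use the data $(\theta A,\theta B,\varepsilon E)$ in (5). The coefficient of $\theta^{L-d}\varepsilon^d$ in $\hat K-K^*$ is then nonzero. If the order exceeded $d$ on every problem of this size, Taylor's theorem would give $\hat K-K^*=O(\|P_0-P^*\|^{d+1})=O(|\varepsilon|^{d+1})$, uniformly for small $\theta$. This is a contradiction, so the order is at most $d$ on some problem.

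All instructions respect direct sums. Adding a summand $(0,0,I)$ gives such a problem for every size with $n,m>L+1$. The Taylor coefficients of $\hat K-K^*$ at $P_0=P^*$ are analytic on the connected set of problems. One that is nonzero somewhere is nonzero almost everywhere. ∎

### 4.2 Poles produced by a method

We extract coefficients by evaluating series on triangular matrices, as is usual in noncommutative function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014).

Fix $d\ge1$ and call $1,\dots,2d$ *vertices*. The *states* are the vertices together with the points $i-\frac12$ for odd vertices $i$. Take commuting indeterminates $x_1,\dots,x_{2d},\xi,\zeta$, and substitute the following matrices, indexed by the states, for the letters.

* The matrices $a$ and $\bar a$ are diagonal, with entries $\lambda_s$ and $\mu_s$ respectively. Here $(\lambda_s,\mu_s)$ is $(\xi,x_s)$ at odd vertices, $(x_s,\zeta)$ at even vertices, and $(0,0)$ at the other states.
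* The matrix $e$ has ones at $(i,i+1)$, and $\bar b$ has ones at $(i-\frac12,i)$, for odd $i$. The matrix $b$ has ones at $(j,j+\frac12)$ for even $j<2d$. Their other entries are zero.

This defines a ring homomorphism from formal series to upper triangular matrices over $\mathbb R[[x,\xi,\zeta]]$. Write $f(i,j)$ for the $(i,j)$ entry of the image of $f$. If $f$ is a matrix of series, apply this to each of its entries. Only words with exactly $d$ letters $e$ contribute to $f(\frac12,2d)$. By Lemma 3 it suffices to prove, for some $d\le\omega$, that

$$\hat\kappa(\tfrac12,2d)\ne\kappa^*(\tfrac12,2d).\tag{7}$$

The substitution does not respect transposition. We therefore extend the method so that, along with each matrix, it computes the transpose by the transposed instruction. A transposed solve stays in the same round. After this change, transposition is applied only to inputs.

Put $y_s=x_s$ for odd $s$ and $y_s=1/x_s$ for even $s$. Let $\mathcal O$ be the ring of rational functions of $(y,\xi,\zeta)$ that can be written with a denominator not vanishing identically on $y_1=\dots=y_{2d}=t$.

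An *arc* is a pair $(i,j)$ of vertices of opposite parity with $i<j$, viewed as an interval. It is *forward* if $i$ is odd and *backward* if $i$ is even. Two arcs are *apart* if their interiors are disjoint. For a set $\Gamma$ of arcs, let

$$\mathcal O_\Gamma=\mathcal O\big[(y_i-y_j)^{-1}:(i,j)\in\Gamma\big].$$

For a computed matrix $f$, let $f^\circ(\lambda,\mu)$ be the result of setting $b=\bar b=e=0$ and replacing $a,\bar a$ by commuting variables $\lambda,\mu$. By induction along the instructions, $f^\circ$ is rational and regular at the origin. Thus $f(s,s)=f^\circ(\lambda_s,\mu_s)$ has entries in $\mathcal O$.

For a solve (4) and states $i\le j$, let $J_{ij}\in\mathcal O$ be the determinant of the linear map

$$\mathcal L_{ij}:X\mapsto\textstyle\sum_lU_l(i,i)\,X\,V_l(j,j).$$

It is a quotient of two polynomials in $(\lambda_i,\mu_i,\lambda_j,\mu_j)$ with nonzero constant terms. If $(i,j)$ is not an arc, setting all $y_s=t$ turns them into polynomials in $(\xi,t)$, or in $(\zeta,1/t)$, with the same constant terms. Then $J_{ij}$ is a unit of $\mathcal O$. If $(i,j)$ is an arc, $J_{ij}$ is a nonzero function of $y_i,y_j,\xi,\zeta$ alone. It is therefore a unit times a power of $y_i-y_j$. We say that the solve *creates* the arc $(i,j)$ if $J_{ij}$ is not a unit.

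**Lemma 4.** *All arcs created by a Stein solve and its transpose have the same direction. Value evaluations create only forward arcs, and covariance evaluations create only backward arcs.*

*Proof.* The solve $X=UXV+S$ creates forward or backward arcs, respectively, exactly when

$$U^\circ(\xi,t)\,V^\circ(1/t,\zeta)\equiv1\qquad\text{or}\qquad U^\circ(1/t,\zeta)\,V^\circ(\xi,t)\equiv1.$$

Transposition replaces $U^\circ(\lambda,\mu)$ by $V^\circ(\mu,\lambda)$ and $V^\circ(\lambda,\mu)$ by $U^\circ(\mu,\lambda)$. After renaming $\xi\leftrightarrow\zeta$ and $t\leftrightarrow1/t$, each condition is unchanged.

The first condition makes $U^\circ$ independent of its first argument, and the second makes it independent of its second. If both held, $U^\circ$ and $V^\circ$ would be constants with product $1$. The solve would then be singular on the problem $(0,0,I)$.

A value evaluation has $U^\circ=\mu$ and $V^\circ=\lambda$, so the second condition fails. A covariance evaluation has $U^\circ=\lambda$ and $V^\circ=\mu$, so the first fails. ∎

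A *diagram* is a set $\Gamma$ of arcs with labels $\ell:\Gamma\to\{1,\dots,k\}$ that satisfies the following rules for $\alpha,\beta,\gamma\in\Gamma$.

* **(D1)** Any two arcs are nested or apart. An arc with label $r$ is created by a solve of round $r$.
* **(D2)** If $\beta\subset\alpha$, then $\ell(\beta)\le\ell(\alpha)$.
* **(D3)** If $\beta,\gamma\subset\alpha$ are apart and $\ell(\beta)=\ell(\alpha)=r$, then $\ell(\gamma)\le\sigma(r)$.
* **(D4)** In case (b) only: if $\alpha$ is forward, $\beta\subset\alpha$ and $\ell(\beta)=\ell(\alpha)$, then no arc of $\Gamma$ inside $\alpha$ starts at the right endpoint of $\beta$.

**Lemma 5.** *If a computed matrix $f$ depends only on rounds up to $r$, then each entry of $f(i,j)$ is a finite sum of elements of rings $\mathcal O_\Gamma$, where each $\Gamma$ is a diagram inside $[i,j]$ with labels at most $r$.*

*Proof.* We use induction along the instructions. The inputs have entries in $\mathcal O=\mathcal O_\emptyset$. Linear combinations and block operations preserve the claim.

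Rules (D2)–(D4) concern only the inside of one arc. Hence a union of diagrams lying in intervals with disjoint interiors is again a diagram. This handles products, since $(fg)(i,j)=\sum_sf(i,s)g(s,j)$. It also handles an inverse $g=f^{-1}$, by induction on $j-i$ in

$$g(i,j)=-g(i,i)\sum_{i<s\le j}f(i,s)\,g(s,j)\qquad(i<j).$$

For a solve of round $r$ we have

$$\mathcal L_{ij}\big(X(i,j)\big)=S(i,j)-\sum_l\ \sum_{\substack{i\le s\le s'\le j\\(s,s')\ne(i,j)}}U_l(i,s)\,X(s,s')\,V_l(s',j).\tag{8}$$

We prove the claim for $X(i,j)$ by induction on $j-i$, together with three further properties of its diagrams:

1. Every arc with label $r$ is created by this solve.
2. An arc that is apart from an arc with label $r$ has label at most $\sigma(r)$.
3. If the solve is a value evaluation, no arc starts at the right endpoint of an arc with label $r$.

The diagrams of $S(i,j)$ have labels below $r$, so they have these properties. In a product in (8), the diagrams of $U_l$ and $V_l$ have labels at most $\sigma(r)$. Every arc with label $r$ thus comes from $X(s,s')$, and properties 1 and 2 are inherited.

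Property 3 could fail only if an arc with label $r$ ends at $s'<j$. By property 1 and Lemma 4 this arc is forward, so $s'$ is even. For a value evaluation the nontrivial right factor is $a+bK$, and

$$(a+bK)(s',j)=K(s'+\tfrac12,j).$$

We expand this entry using the induction hypothesis for $K$. Its diagrams lie in $[s'+\frac12,j]$, so none of their arcs starts at $s'$.

It remains to apply $\mathcal L_{ij}^{-1}$. If $J_{ij}$ is a unit, the diagrams need no change. Otherwise, add the arc $(i,j)$ with label $r$ to each diagram that does not already contain that arc. Rules (D1) and (D2) hold. Rules (D3) and (D4) for the new arc follow from properties 2 and 3, since in case (b) only value evaluations create forward arcs. The new arc contains all the others, so properties 1–3 persist. ∎

### 4.3 A residue of the optimal gain

A *list* is an ordering of all the vertices that is built as follows. It begins with $1,2d$. Each later step chooses listed vertices $i<j$ with no listed vertex between them. It then appends first $u$ and then $v$, where $i<u<v<j$ alternate in parity.

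Given a list, call a set of arcs *anchored* if it joins every vertex other than $1$ to an earlier vertex of the list.

Write $y_s=t+z_s$ with $z_1=0$. If the list is $s_1,\dots,s_{2d}$, embed the rational functions in the field of iterated Laurent series

$$\mathbb R(t,\xi,\zeta)((z_{s_{2d}}))\cdots((z_{s_2})).$$

Elements of $\mathcal O$ become power series in $z$. If $s'$ is earlier than $s$, then

$$\frac1{z_s-z_{s'}}=\sum_{\nu\ge0}z_{s'}^{\nu}\,z_s^{-\nu-1}.\tag{9}$$

Let $\Lambda(f)$ be the coefficient of $\prod_{s\ne1}z_s^{-1}$ in $f$.

**Lemma 6.** *For every list, $\Lambda$ vanishes on $\mathcal O_\Gamma$ unless $\Gamma$ is anchored, and $\Lambda(\kappa^*(\frac12,2d))\ne0$.*

*Proof.* Suppose that $\Gamma$ joins some $s\ne1$ to no earlier vertex. By (9), no element of $\mathcal O_\Gamma$ contains a negative power of $z_s$. This proves the first claim.

For the second, note that $\kappa^*(\frac12,2d)=-x_{2d}Z(1,2d)$. By (6) and induction on word length, $X(i,j)$ and $Z(i,j)$ vanish unless $(i,j)$ is a forward arc. For a forward arc with $j=i+1$, both equal $1/(1-x_ix_j)$. For a longer forward arc,

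$$X(i,j)=x_ix_jZ(i,j),\qquad Z(i,j)=\frac1{1-x_ix_j}\sum_{q\ge2}(-1)^{q-1}\sum\prod_{l=1}^qX(i_l,j_l).$$

The inner sum runs over forward arcs with $i_1=i$, $i_{l+1}=j_l+1$ and $j_q=j$.

Unfolding the recursion expresses $\kappa^*(\frac12,2d)$ as a sum over trees of arcs. Each tree has root $(1,2d)$ and leaves $(1,2),\dots,(2d-1,2d)$, and each internal node has at least two children. Since $1-x_ix_j=(y_j-y_i)/y_j$, the term of a tree $\Gamma$ lies in $\mathcal O_\Gamma$.

A tree has at most $2d-1$ arcs, with equality only if it is binary. An anchored set has at least $2d-1$ arcs. So only anchored binary trees contribute to $\Lambda$. The term of such a tree is

$$h\prod_{(i,j)\in\Gamma}\frac1{z_j-z_i},\qquad h\in\mathcal O,\quad h|_{z=0}=(-1)^dt^{2d-2}.$$

The product is homogeneous of degree $-(2d-1)$, so only $h|_{z=0}$ matters. Each vertex $s\ne1$ is the later-listed endpoint of exactly one arc. The factor of that arc is (9) if $s$ is even, and its negative if $s$ is odd. Going backward through the list shows that the required monomial arises only by taking $\nu=0$ in every factor. There are $d-1$ odd vertices other than $1$. Hence every anchored binary tree contributes the same amount, $-t^{2d-2}$.

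It remains to show that one such tree exists. We grow it along the list, keeping an anchored binary tree on the vertices listed so far. Start with the single arc $(1,2d)$, and suppose $u,v$ are inserted between $i$ and $j$.

* If $i$ is odd, then $(i,j)$ is a leaf. Give it the children $(i,u)$ and $(v,j)$.
* If $i$ is even, let $(j,j')$ be the longest arc starting at $j$. It is the right child of its parent. Put a new node $(u,j')$ in its place, with children $(u,v)$ and $(j,j')$.

In both cases $u$ and $v$ are joined to earlier vertices, and all old arcs remain. ∎

### 4.4 Proof of the bounds in Theorem 2

We construct a list for which no diagram is anchored. To do so we define forward and backward intervals, called *blocks*, recursively by *rank*. A block of rank $0$ has length one.

In cases (a) and (c), assign directions to each round so as to include those of all the arcs it creates. In (c) assign both. In (a) assign exactly one, as Lemma 4 permits. A block of rank $r\ge1$ is defined as follows.

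* If its direction is assigned to round $r$, it consists of three blocks $[i,u],[u,v],[v,j]$ of rank $r-1$ and alternating directions.
* Otherwise it is simply a block of rank $r-1$ with the same direction.

Let $p_r$ and $q_r$ be the lengths of the forward and backward blocks of rank $r$. Both are odd. An assigned forward direction gives $p_r=2p_{r-1}+q_{r-1}$, an unassigned one gives $p_r=p_{r-1}$, and symmetrically for $q_r$. In case (c), $p_k=3^k$. In case (a), $p_r+q_r$ doubles in every round, so $p_k\le2^{k+1}-1$.

In case (b), a forward block of rank $r\ge1$ consists of a forward block $[i,u]$ of rank $r-1$, a backward block $[u,v]$ of rank $0$, and a forward block $[v,j]$ of rank $\sigma(r)$. Its length is $p_r=2\omega_r-1$.

In every case, let $[1,2d]$ be the forward block of rank $k$. Then $d=(p_k+1)/2\le\omega$. List $1,2d$ first, and list the cut points $u,v$ of each block before those of its sub-blocks.

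Suppose that $\Gamma$ is an anchored diagram. We claim that *if a block $[i,j]$ of rank $r$ is an arc of $\Gamma$, then its label exceeds $r$.*

We use induction on $r$, the case $r=0$ being trivial. If the direction of the block is not assigned to round $r$, its label exceeds $r-1$ by induction and differs from $r$ by (D1).

Otherwise the block has cut points $u,v$. Suppose that its label is at most $r$. By (D1), every arc of $\Gamma$ at $u$ or $v$ lies inside $[i,j]$. The only vertices of $[i,j]$ earlier than $u$ are $i$ and $j$, and $j$ has the same parity as $u$. Hence $\beta=(i,u)$ belongs to $\Gamma$. By induction $\ell(\beta)\ge r$, so by (D2) both $\beta$ and $(i,j)$ have label $r$.

In the same way, $\Gamma$ contains an arc $\gamma$ equal to $(u,v)$ or $(v,j)$. In case (b), rule (D4) excludes $(u,v)$. So in every case $\gamma$ is a block of rank $\sigma(r)$, and $\ell(\gamma)>\sigma(r)$ by induction. As $\gamma$ is apart from $\beta$, this contradicts (D3). The claim follows.

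An anchored diagram must contain $(1,2d)$, and by the claim this arc has label greater than $k$. That is impossible, so no diagram is anchored. Lemmas 5 and 6 now give

$$\Lambda\big(\hat\kappa(\tfrac12,2d)\big)=0\ne\Lambda\big(\kappa^*(\tfrac12,2d)\big).$$

This proves (7), and with it the three bounds. ∎

### 4.5 Adaptive coefficients and sharpness

Line searches (Benner and Byers, 1998) and extrapolation schemes choose scalar coefficients from the data. Even the best choice from a compact set leaves the bounds unchanged.

**Corollary 7.** *Let the scalar coefficients of an instruction list range over a compact set $C$. Suppose that every $c\in C$ gives a method in the same case of Theorem 2, with bound $\omega$ and output $\hat K_c$. Then there are a problem, a symmetric $\Delta$ and a constant $c_0>0$ such that, for all small $\varepsilon>0$,*

$$\min_{c\in C}\|\hat K_c(P^*+\varepsilon\Delta)-K^*\|\ge c_0\,\varepsilon^\omega .$$

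*Proof.* For each $c$, Theorem 2 gives a problem and a direction for which the Taylor polynomial $\pi_c(\varepsilon)=\sum_{j\le\omega}\varepsilon^jM_j(c)$ of the error is nonzero. It remains nonzero for nearby $c$. Take a finite subcover of $C$ and the direct sum of the corresponding problems and directions. On this sum, $\max_j\|M_j(c)\|$ is bounded away from zero on $C$, and the Taylor remainder is $O(\varepsilon^{\omega+1})$ uniformly in $c$.

Now take the direct sum of $\omega+1$ copies, with the direction scaled by $\theta=0,1,\dots,\omega$. The Vandermonde matrix of these nodes is invertible. So $\max_\theta\|\pi_c(\theta\varepsilon)\|$ is at least a fixed multiple of $\max_j\varepsilon^j\|M_j(c)\|$, which gives the claim. ∎

The bounds (a) and (b) are attained by Newton's method and by its classical variants that reuse a derivative (Traub, 1964; Shamanskii, 1967).

**Proposition 8.** *The method*

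$$P_r=P_{r-1}+\mathtt{DLYAP}\big(A+B\mathcal K(P_{\sigma(r)}),\ \mathcal R(P_{r-1})\big),\qquad\hat K=\mathcal K(P_k),$$

*has order at least $\omega_k$ on every problem. For $\sigma(r)=r-1$ it is standard PI, and $\omega_k=2^k$.*

*Proof.* Let $\Delta_r=P_r-P^*$. The closed-loop matrix in round $r$ is $F^*+O(\|\Delta_{\sigma(r)}\|)$. By (1), $\Delta_r=O(\|\Delta_{r-1}\|^2+\|\Delta_{r-1}\|\|\Delta_{\sigma(r)}\|)$. Induction gives $\Delta_r=O(\|\Delta_0\|^{\omega_r})$. ∎

## 5 Two-sided policy iteration

By Theorem 2, a method of order greater than $2^k$ must use more than one Stein solve in some round, or a more general solve. It must also go beyond policy evaluations. We now construct such a method. Along with $P$, it updates an estimate $\Sigma$ of

$$\Sigma^*=\mathtt{DLYAP}(F^{*\top},G^*),\qquad G^*=B\,\mathcal H_{uu}(P^*)^{-1}B^\top .$$

This is the state covariance of the optimal closed loop under input noise with covariance $\mathcal H_{uu}(P^*)^{-1}$.

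### 5.1 Primal and dual Riccati equations

For a triple $\tau=(F,G,S)$ with $G$ and $S$ symmetric, define its *dual*, its *Riccati map* and its *shift* by a symmetric $N$:

$$\tau^\dagger=(F^\top,S,G),\qquad T_\tau(X)=S+F^\top\psi_G(X)F,$$

$$\tau[N]=\big((I-GN)^{-1}F,\ \psi_N(G),\ T_\tau(N)-N\big).$$

Pairs of dual equations in this form are familiar from doubling algorithms (Poloni, 2020). We have the rational identities

$$T_{\tau[N]}(X)=T_\tau(N+X)-N,\qquad T_{\tau[N]^\dagger}(\psi_N(W))=\psi_N(T_{\tau^\dagger}(W)).\tag{10}$$

The first is (3). For the second, put $F'=(I-GN)^{-1}F$. By (2) and (3), both sides equal $\psi_N(G)+F'\psi_{T_\tau(N)}(W)F'^\top$.

Call $\tau$ *proper with solutions* $(D,Y)$ if $(I-GD)^{-1}F$ is Schur and

$$0\preceq S\preceq D,\quad 0\preceq G\preceq Y,\quad\rho(DY)<1,\quad T_\tau(D)=D,\quad T_{\tau^\dagger}(Y)=Y.$$

Then $\rho(XW)<1$ whenever $0\preceq X\preceq D$ and $0\preceq W\preceq Y$. In particular, $T_\tau$ and $T_{\tau^\dagger}$ are monotone maps of these two order intervals into themselves. A *subsolution* of $\tau$ is a matrix $N$ with $0\preceq N\preceq D$ and $T_\tau(N)\succeq N$.

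**Lemma 9.** *Let $\tau$ be proper with solutions $(D,Y)$.*

1. *The dual $\tau^\dagger$ is proper with solutions $(Y,D)$.*
2. *The matrix $F$ is Schur, and $N=\mathtt{DLYAP}(F,S)$ is a subsolution with $N\succeq S$.*
3. *For any subsolution $N$, the shift $\tau[N]$ is proper with solutions $(D-N,\psi_N(Y))$. If $X$ is a subsolution of $\tau[N]$, then $N+X$ is one of $\tau$. The map $\psi_N$ is a bijection from the subsolutions of $\tau^\dagger$ to those of $\tau[N]^\dagger$.*

*Proof.* Let $F_D=(I-GD)^{-1}F$. The two fixed-point equations give

$$(I-YD)F_D=F-F\psi_S(Y)(D-S)=F(I-YS)^{-1}(I-YD).$$

So $F(I-YS)^{-1}$ is similar to $F_D$, which proves part 1.

For part 2, write the fixed-point equation as

$$D=F^\top DF+S+F^\top D\psi_D(G)DF.$$

Suppose $Fv=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Evaluating both sides as Hermitian forms at $v$ forces $\psi_D(G)Dv=0$. Then $GDv=0$ and $F_Dv=\lambda v$, a contradiction. So $F$ is Schur, and the same equation gives $S\preceq N\preceq D$. Also $T_\tau(N)\succeq S+F^\top NF=N$.

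For part 3, the order conditions follow from monotonicity and the fixed-point equations from (10). The matrix

$$I-\theta(D-N)\psi_N(Y)=\big(I-(N+\theta(D-N))Y\big)(I-NY)^{-1}$$

is invertible for all $\theta\in[0,1]$. The eigenvalues of $(D-N)\psi_N(Y)$ are nonnegative, so they are less than $1$. The matrix that must be Schur is again $F_D$. The statements about subsolutions follow from (10), since $\psi_N$ is an order isomorphism. ∎

### 5.2 Derivation of two-sided policy iteration

Associate with $P$ the triple

$$\tau(P)=(F,G,S)=\big(A+B\mathcal K(P),\ B\mathcal H_{uu}(P)^{-1}B^\top,\ -\mathcal R(P)\big).$$

With $u=\mathcal K(P)x+v$, the quadratic form of $\mathcal H(P-X)$ is

$$x^\top(P-S)x+v^\top\mathcal H_{uu}(P)v-(Fx+Bv)^\top X(Fx+Bv).$$

At its stationary point in $v$ we have $Fx+Bv=(I-GX)^{-1}Fx$, and its value is $x^\top(P-T_{\tau(P)}(X))x$. Also $B\mathcal H_{uu}(P-X)^{-1}B^\top=\psi_X(G)$. Hence

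$$\tau(P-X)=\tau(P)[X].\tag{11}$$

In particular, $\tau(P)$ is a shift of $\tau(P^*)=(F^*,G^*,0)$. By (10), the Riccati maps of $\tau(P)$ and $\tau(P)^\dagger$ have the respective fixed points

$$D=P-P^*,\qquad Y=\psi_{-D}(\Sigma^*).\tag{12}$$

If $P\succeq P^*$ and $\mathcal R(P)\preceq0$, then $\tau(P)$ is proper with these solutions. Indeed, $0\preceq G=\psi_{-D}(G^*)\preceq Y$ and $\rho(DY)<1$ by Section 2.1. Moreover $0\preceq S=D-F^\top\psi_G(D)F\preceq D$, and $(I-GD)^{-1}F=F^*$.

Standard PI replaces $\psi_G(D)$ by $D$ in the equation for $D$, which causes an error of size $\|G\|\|D\|^2$. Shifting the dual equation by an estimate $\Sigma$ of $Y$ makes $G$ small as well. Algorithm 1 therefore forms

$$\tilde\tau=(\tilde F,\tilde G,\tilde S)=\big(\tau(P)^\dagger[\Sigma]\big)^\dagger$$

and takes a Newton step on each of its two equations.

> **Algorithm 1** Two-sided policy iteration
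>
> **Input:** Problem $(A,B,Q)$ and initial matrix $P_0$. Set $\Sigma_0=0$.
>
> **For** $k=0,1,\dots$, with $P=P_k$ and $\Sigma=\Sigma_k$:
>
> 1. Compute $F=A+B\mathcal K(P)$, $\ G=B\mathcal H_{uu}(P)^{-1}B^\top$ and $S=-\mathcal R(P)$.
> 2. Compute $\tilde F=F(I-\Sigma S)^{-1}$, $\ \tilde S=S(I-\Sigma S)^{-1}$ and $\tilde G=G-\Sigma+\tilde F\Sigma F^\top$.
> 3. Solve, in parallel, $N=\mathtt{DLYAP}(\tilde F,\tilde S)$ and $W=\mathtt{DLYAP}(\tilde F^\top,\tilde G)$.
> 4. Set $X=N(I+\Sigma N)^{-1}$, $\ P_{k+1}=P-X$ and $\Sigma_{k+1}=\psi_X(\Sigma+W)$.
>
> **Output:** $P_k$ and $\mathcal K(P_k)$.

The two equations in step 3 are adjoint, so one Schur factorization of $\tilde F$ serves for both.

**Theorem 10.** *Consider Algorithm 1 on any problem.*

1. *Its first $k$ iterations form a $k$-round method of order at least $(3^k+1)/2$.*
2. *Let $P_0$ be the value matrix of any stabilizing gain. Then all iterates are defined, every gain $\mathcal K(P_k)$ is stabilizing, and*
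$$P^*\preceq P_{k+1}\preceq P_k+\mathcal R(P_k)\preceq P_k.\tag{13}$$
*The error $\epsilon_k=\|P_k-P^*\|+\|\Sigma_k-\Sigma^*\|$ tends to zero and satisfies $\epsilon_{k+1}=O(\epsilon_k^3)$.*

*Proof.* With $D$ and $Y$ as in (12), put $\delta_k=\|D\|$ and $\eta_k=\|Y-\Sigma\|$. Suppose first only that $\delta_k$ is small and that $\Sigma$ lies in a fixed bounded set. Then $S,\tilde S=O(\delta_k)$ and $\tilde F=F^*+O(\delta_k)$. Every inverse in steps 2 and 4 is $I+O(\delta_k)$. In particular the step is defined, as Definition 1 requires.

By (10), the matrices $\tilde D=\psi_\Sigma(D)$ and $\tilde Y=Y-\Sigma$ satisfy

$$\tilde D=\tilde S+\tilde F^\top\psi_{\tilde G}(\tilde D)\tilde F,\qquad\tilde Y=\tilde G+\tilde F\psi_{\tilde S}(\tilde Y)\tilde F^\top .$$

The second equation shows that $\tilde G=O(\eta_k)$. Subtracting the equations of step 3 gives

$$\tilde D-N=O(\delta_k^2\eta_k),\qquad\tilde Y-W=O(\eta_k^2\delta_k).$$

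The next error matrix is $D-X=\psi_{-\Sigma}(\tilde D)-\psi_{-\Sigma}(N)$. The next value of $Y$ is $\psi_X(Y)$, while $\Sigma_{k+1}=\psi_X(\Sigma+W)$. Therefore

$$\delta_{k+1}=O(\delta_k^2\eta_k),\qquad\eta_{k+1}=O(\eta_k^2\delta_k).\tag{14}$$

Since $\eta_0=O(1)$, induction yields $\delta_k=O(\delta_0^{(3^k+1)/2})$ and $\eta_k=O(\delta_0^{(3^k-1)/2})$. This proves part 1 and completes Theorem 2.

For part 2, we show by induction that $P_k\succeq P^*$, that $\mathcal R(P_k)\preceq0$, and that $\Sigma_k$ is a subsolution of $\tau(P_k)^\dagger$. These statements hold for $k=0$. Assume them for $k$, so that $\tau=\tau(P_k)$ is proper.

By parts 1 and 3 of Lemma 9, $\tilde\tau$ and $\tilde\tau^\dagger$ are proper. By part 2, $N$ and $W$ exist and are their respective subsolutions, with $N\succeq\tilde S=\psi_\Sigma(S)$. Now apply part 3 to the shift of $\tau^\dagger$ by $\Sigma$. It shows that $\Sigma+W$ is a subsolution of $\tau^\dagger$ and that $X=\psi_{-\Sigma}(N)\succeq S$ is a subsolution of $\tau$.

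By (11), this gives $\mathcal R(P_{k+1})\preceq0$ and (13). Applying part 3 to the shift of $\tau$ by $X$ shows that $\Sigma_{k+1}$ is a subsolution of $\tau(P_{k+1})^\dagger$. The induction is complete. Each $A+B\mathcal K(P_k)$ is Schur by part 2 of the lemma.

By (13), $P_k$ decreases to a positive semidefinite limit at which $\mathcal R$ vanishes. This limit is $P^*$. Since $0\preceq\Sigma_k\preceq Y\preceq\Sigma^*$, the estimates (14) apply for all large $k$, and so $\eta_k\to0$. Finally, $Y=\Sigma^*+O(\delta_k)$, so $\epsilon_k$ is comparable to $\delta_k+\eta_k$. The cubic bound follows from (14). ∎

## 6 Representative example

The following example can be checked in exact arithmetic. Let $A=B=1$ and $Q=I_2$, so that $P^*=(1+\sqrt5)/2$. The gain $K_0=-1$ has value $P_0=2$. In the first round, all three methods below compute the Newton iterate $13/8$, and Algorithm 1 also obtains $\Sigma_1=24/55$. After the second round the results are as follows.

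| Method | Lyapunov equations | Guaranteed order | Iterate | Error |
|---|---|---|---|---|
| Midpoint PI | 2 | 3 | $2863/1769$ | $3.9\times10^{-4}$ |
| Standard PI | 2 | 4 | $610/377$ | $3.1\times10^{-6}$ |
| Two-sided PI | 3 | 5 | $4181/2584$ | $6.7\times10^{-8}$ |

The last row counts three equations because the final adjoint solve is not needed. By Theorem 2, order four is the best possible with two Lyapunov equations, and order five is the best possible with two rounds.

## 7 Conclusions and future work

Standard PI has the highest order of convergence available per Lyapunov equation and per round of policy evaluations. For the same budget, variants such as midpoint PI cannot have a higher order. When several linear equations of any kind may be solved at once, the order can asymptotically triple with each round, and no more. Two-sided PI achieves this while keeping the monotonicity and stability guarantees of standard PI.

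These results concern local order within Definition 1, and they do not bound floating-point cost. They leave aside methods based on eigendecompositions. They also do not conflict with the fast convergence of doubling algorithms (Poloni, 2020; Chiang, 2021), which comes from powers of $\rho(F^*)$ rather than powers of the initial error. Some requirement that a method be defined on degenerate problems is essential in Theorem 2(b). If $B^{-1}$ were available, every matrix would have the form $A+BK$, and Algorithm 1 would consist of policy evaluations.

The dimension $n_0$ depends on the method, and our hard problems have many inputs. It would be useful to bound $n_0$, to find the optimal order for single-input systems, and to remove the compactness assumption from Corollary 7. Another question is whether dynamic controllers, whose internal state can realize $\tilde F$, allow Algorithm 1 to be implemented efficiently from trajectory data.

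## References

P.-A. Absil and P. Van Dooren. Two-sided Grassmann–Rayleigh quotient iteration. *Numerische Mathematik*, 114, 2010. arXiv:0803.4179.

P. Benner and R. Byers. An exact line search method for solving generalized continuous-time algebraic Riccati equations. *IEEE Transactions on Automatic Control*, 43, 1998.

M. Brion and M. Vergne. Arrangement of hyperplanes I: Rational functions and Jeffrey–Kirwan residue. *Annales Scientifiques de l'École Normale Supérieure*, 32, 1999.

J. Bu, A. Mesbahi, M. Fazel and M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

C.-Y. Chiang. The convergence analysis of an accelerated iteration for solving algebraic Riccati equations. arXiv:2110.11706, 2021.

J. Esparza, S. Kiefer and M. Luttenberger. An extension of Newton's method to ω-continuous semirings. In *Developments in Language Theory*, 2007.

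M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *International Conference on Machine Learning*, 2018.

B. Gravell, I. Shames and T. Summers. Approximate midpoint policy iteration for linear quadratic control. arXiv:2011.14212, 2020.

C.-H. Guo and A. J. Laub. On a Newton-like method for solving algebraic Riccati equations. *SIAM Journal on Matrix Analysis and Applications*, 21, 2000.

M. A. Hernández-Verón and N. Romero. Solving symmetric algebraic Riccati equations with high order iterative schemes. *Mediterranean Journal of Mathematics*, 15, 2018.

G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16, 1971.

D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov. *Foundations of Free Noncommutative Function Theory*. American Mathematical Society, 2014.

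D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 13, 1968.

K. Krauth, S. Tu and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. arXiv:1905.12842, 2019.

H. T. Kung and J. F. Traub. Optimal order of one-point and multipoint iteration. *Journal of the ACM*, 21, 1974.

P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

M. Luttenberger and M. Schlund. An extension of Parikh's theorem beyond idempotence. arXiv:1112.2864, 2011.

B. Pang and Z.-P. Jiang. Robust reinforcement learning: A case study in linear quadratic regulation. arXiv:2008.11592, 2020.

F. Poloni. Iterative and doubling algorithms for Riccati-type matrix equations: A comparative introduction. arXiv:2005.08903, 2020.

T. Reis. A Newton–Kleinman iteration for infinite-dimensional linear-quadratic optimal control. arXiv:2610.03242, 2026.

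A. Salomaa. On the index of a context-free grammar and language. *Information and Control*, 14, 1969.

V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19, 1967.

A. Szenes. Iterated residues and multiple Bernoulli polynomials. *International Mathematics Research Notices*, 1998.

J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.
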